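# POSTERIOR CONTRACTION FOR THE DIRICHLET LABELING PROCESS WITH DENSELY OBSERVED CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Dirichlet labeling process mixture, $n$ noisy curves observed at $m$ sites are modeled as hybrids of $k$ canonical curves. Nguyen and Gelfand (2011) proved strong posterior consistency for fixed $m$, under a condition requiring $k^m=O(n)$, and left the functional case open. We treat that case on an interval. If the truth is a finite mixture of very smooth curves with finitely many switches, the posterior of the $m$-variate density contracts in $L_1$ at the rate $n^{-1/2}$, up to a power of $\log(nkm)$. Both $k$ and $m$ may therefore be exponential in a small power of $n$. We show that consistency can fail when this power exceeds one. For fixed $m$, on any domain, we remove the growth condition on $k$ and the tail conditions on the prior.

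**Key words and phrases:** Dirichlet process mixtures, functional data, Gaussian processes, hybrid curves, posterior contraction rates.

## 1. Introduction

Dirichlet process mixtures are widely used for clustering, and their large sample behavior is well understood for observations of fixed dimension. Functional data fall outside this setting, since a curve is often recorded at more sites than there are curves in the sample.

We are concerned with the hybrid mixture of Petrone, Guindani, and Gelfand (2009), in the form studied by Nguyen and Gelfand (2011), hereafter NG. At each of $m$ sites, a subject follows one of $k$ canonical curves. The choice is made by a label function, whose law is a Dirichlet process centered at a thresholded Gaussian process. Building on Ishwaran and Zarepour (2002), Proposition 8 of NG gives strong $L_1$ consistency of the posterior density when $m$ is fixed, under an entropy condition that forces $k^m=O(n)$. It gives no rate. NG point out that their proof does not cover arbitrary $m$, and suggest that one may need most true hybrids to switch rarely.

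Our main result, Theorem 5, shows that a condition of this kind suffices on an interval, with no change to the prior. Take the squared exponential prior of NG for the canonical curves, a regular grid, and an unknown noise level. Let the truth mix finitely many hybrids of sample paths of that prior, each with finitely many switches. Then, for all $k$ above a constant, the posterior contracts in $L_1(\mathbb R^m)$ at the rate
$$n^{-1/2}\log^{15}(nkm).$$
The requirement $k^m=O(n)$ is thus replaced by $\log(km)=o(n^{1/30})$. The true canonical curves may cross, and $k$ may far exceed their number. Two further results complete the picture. For fixed $m$, no restriction on the growth of $k$ is needed (Proposition 6). For growing $m$, restrictions on both $\log m$ and $\log k$ are needed, since otherwise the posterior can become singular to the truth (Proposition 7).

The main obstacle is the roughness of the labels. A path of the latent process that reaches a threshold typically recrosses it about $\sqrt m$ times along the grid. One cannot then expect a set of entropy $o(n)$ to carry the prior when $m\gg n^2$. We instead test a small family of one-dimensional projections. We show that a draw from the prior which passes these tests is, with overwhelming probability, close to a mixture of curves with few switches.

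Rates for Dirichlet mixtures of normals were obtained by Ghosal and van der Vaart (2001), Shen, Tokdar, and Ghosal (2013), and Canale and De Blasi (2017). Recent work on the mixing measure includes Ohn and Lin (2023), Ascolani (2026), and Bariletto et al. (2026). These results keep the dimension fixed. Closest to our setting, Bontemps and Gadat (2013) obtain Hellinger rates for the law of whole curves, when all curves are random translates of one shape. Yao, Xie, and Xu (2022) allow high dimension under a sparsity prior. They estimate the matrix of means, with a squared error bound of order at least $n$, which does not yield consistency of the density. Chandra, Canale, and Dunson (2023) show that the posterior partition can degenerate as the dimension grows with $n$ fixed. Thresholded Gaussian priors are analyzed by Afkham et al. (2023), but with smooth latent fields. We know of no earlier consistency theorem for the labeling process with growing $m$.

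We use the testing framework of Ghosal, Ghosh, and van der Vaart (2000), the stick-breaking truncation of Shen, Tokdar, and Ghosal (2013), and the Gaussian nets of Kuelbs and Li (1993) and van der Vaart and van Zanten (2008). Tests built from concentration of simple estimators appear in Giné and Nickl (2011). Proposition 6 is largely an application of these methods. The main new arguments are in Propositions 2 and 4.

Section 2 fixes notation, and Section 3 establishes the properties of the labels that we need. Section 4 gives the contraction results, Section 5 their limits, and Section 6 the remaining questions. Proofs are collected in the Appendix.

## 2. The Model

Let $x_1,\dots,x_m\in D\subset\mathbb R^d$ be sites at mutual distance at least $\Delta\in(0,1/2]$, and let $k\ge2$. Let $\eta$ be a centered Gaussian process with covariance $\exp(-\phi\|x-x'\|)$. With $\Phi$ the standard normal distribution function, put $c_j=\Phi^{-1}(j/k)$, and call $(c_{j-1},c_j]$ the $j$th *cell*. The label $Z(t)$ is the index of the cell containing $\eta(x_t)$, and $\mathbf q$ is the law of $Z$ on $\{1,\dots,k\}^m$. The model is
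$$\theta_1^*,\dots,\theta_k^*\overset{iid}{\sim}G_0,\qquad \mathbf p\sim Dir(\alpha\mathbf q),\qquad \tau\sim\pi\quad\text{(independently)},$$
$$L_i\mid\mathbf p\overset{iid}{\sim}\mathbf p,\qquad \theta_i(t)=\theta^*_{L_i(t)}(x_t),\qquad Y_i\mid\theta_i,\tau\sim N(\theta_i,\tau^2I_m).$$
Here $\alpha,\phi>0$ are fixed and, as in NG, $\pi$ is carried by $(0,M]$.

We identify a curve with its vector of values at the sites. The norm $\|\cdot\|$ is Euclidean, without normalization. Write $\psi_\tau$ for the $N(0,\tau^2I_m)$ density. By Sethuraman (1994), the random density of an observation is
$$f=\sum_{h\ge1}w_h\psi_\tau(\cdot-u_h),\qquad u_h(t)=\theta^*_{Z_h(t)}(x_t).\tag{2.1}$$
The $Z_h$ are i.i.d. from $\mathbf q$, and $w_h=V_h\prod_{l<h}(1-V_l)$ with $V_h$ i.i.d. $Beta(1,\alpha)$, all independently of the canonical curves and $\tau$.

The prior is denoted by $\Pi$. The data $\mathbf Y=(Y_1,\dots,Y_n)$ are i.i.d. from a density $f_0$, with law $P_0$ and expectation $\mathbb E_0$. The sites and $k$ may depend on $n$, and we set
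$$\Lambda=\log(nk/\Delta).$$
On the regular grid $x_t=t/m$ we have $\Lambda=\log(nkm)$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on $\alpha,\phi,\pi,M$ and on quantities held fixed in the hypotheses, but on nothing else.

## 3. Properties of the Labels

The first result bounds the probability of a repeated label from above, and that of a prescribed label vector from below. For an integer $T$, call $\ell:[0,1]\to\{1,\dots,T\}$ a *$T$-step function* if it is constant on each interval of a partition into intervals of length at least $1/T$, and all its jumps are $\pm1$.

**Proposition 1.**

(a) *On any domain, $\mathbf q\{Z(t)=Z(t')\}\le C(k\Delta)^{-1/2}$ for $t\ne t'$.*

(b) *Let $D=[0,1]$, and let $\ell$ be a $T$-step function with values at most $k$. Then*
$$\mathbf q\{Z(t)=\ell(x_t)\text{ for all }t\}\ge\exp\{-CT^3\log k\,\log(T/\Delta)\}.$$

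For fixed $k$ and $T$ on a regular grid, reproducing all $m$ labels exactly thus costs only a power of $m$.

For the second result let $D=[0,1]$ and $x_1<\dots<x_m$. A *block* is a set of consecutive sites. Fix a set $\mathcal A$ of label vectors and a label $j<k$. A block is *$j$-ambiguous* if one member of $\mathcal A$ equals $j$ throughout the block and another equals $j+1$ throughout it. A block is *$j$-flat* for $Z$ if $1\{Z(t)>j\}$ is constant on it.

**Proposition 2.** *Suppose that the members of $\mathcal A$ use at most $J$ labels altogether, and let $r\ge1$ be an integer. With $\mathbf q$-probability at least $1-2e^{-\gamma r}$, either $Z\notin\mathcal A$, or the sites can be partitioned into at most $CJ^2r\log(1/\Delta)$ blocks, each $j$-ambiguous or $j$-flat. The constants depend only on $\phi$.*

A label vector in $\mathcal A$ may switch very often. The proposition confines those switches to a few blocks on which $\mathcal A$ admits both labels. In our application, the two canonical curves nearly coincide on such blocks, so these switches have little effect on the density.

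## 4. Posterior Consistency and Rates

**Curves on an interval.** Let $D=[0,1]$ and $f_0=\int\psi_{\tau_0}(\cdot-v)\,G^*(dv)$, where $G^*$ is a distribution on curves. Let $\vartheta_1,\dots,\vartheta_{k^*}$ be fixed true canonical curves. We use four conditions.

(A1) $G_0$ is a Gaussian process with continuous paths and variance at least $\sigma^2>0$ at every point.

(A2) $\pi$ has a density bounded away from zero near $\tau_0\in(0,M)$.

(A3) For some $C_0$, all $j\le k^*$ and all $\epsilon\le1/2$,
$$G_0\{\sup_x|\theta(x)-\vartheta_j(x)|\le\epsilon\}\ge\exp\{-C_0\log^2(1/\epsilon)\}.$$

(A4) There is a list $\vartheta_{(1)},\dots,\vartheta_{(k_0)}$ of true canonical curves, repetitions allowed, with $k_0\le\min(k,T)$. The distribution $G^*$ gives mass at least $1-n^{-3}$ to at most $T$ curves of the form $x\mapsto\vartheta_{(\ell(x))}(x)$, where $\ell$ is a $T$-step function with values at most $k_0$.

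Condition (A4) makes precise the suggestion of NG that most hybrids switch rarely. The integer $T$ may depend on $n$. Jumps of size one can always be arranged, by giving each piece of each hybrid its own place in the list. So if $G^*$ is fixed and has finitely many hybrids, each made of finitely many intervals of positive length, then (A4) holds with constant $T$ once $k$ reaches the total number of pieces. If also $k^*=2$, it holds for every $k\ge2$.

Condition (A3) is immediate for constant curves with normally distributed levels. It also holds for the smooth prior used by NG.

**Lemma 3.** *Let $G_0$ be centered with covariance $\sigma^2\exp\{-\phi_\theta(x-x')^2\}$. The bound in (A3) holds, with a constant depending on the curve, for $G_0$-almost every curve and for every curve in the reproducing kernel Hilbert space of $G_0$.*

The next proposition takes the place of an entropy condition. Its main hypotheses are lower bounds on prior mass, and $f_0$ need not be a mixture.

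**Proposition 4.** *Let $D=[0,1]$ and assume (A1). Let $f_0$ be a density on $\mathbb R^m$ whose first marginal density is bounded by a constant $b_0$. Suppose that $R\ge\Lambda$ satisfies*
$$\Pi\Big\{\int f_0^2/f\le e^{R/n}\Big\}\ge e^{-R},\tag{4.1}$$
$$G_0\{\|\theta-\mathbb E\theta\|\le n^{-4}\}\ge e^{-R}.\tag{4.2}$$
*Then $\mathbb E_0\Pi(\|f-f_0\|_1>\epsilon_n\mid\mathbf Y)\le 9e^{-R}$, where*
$$\epsilon_n=C\{R\min(k,R^2)\}^{5/2}n^{-1/2}.\tag{4.3}$$

Together with Proposition 1(b), this gives our main result.

**Theorem 5.** *Assume (A1)–(A4), and define $\epsilon_n$ by (4.3) with $R=T^4\Lambda^2$. For a constant $C$ not depending on $n$, $k$, $T$ or the sites,*
$$\mathbb E_0\Pi(\|f-f_0\|_1>\epsilon_n\mid\mathbf Y)\le Cn^{-2}.$$
*In particular, on a regular grid with $T$ bounded,*
$$\Pi\big(\|f-f_0\|_1>Cn^{-1/2}\log^{15}(nkm)\mid\mathbf Y\big)\to0\quad\text{almost surely},$$
*and the posterior is strongly consistent whenever $\log(km)=o(n^{1/30})$. If $k$ is also bounded, the exponents $15$ and $1/30$ improve to $5$ and $1/10$.*

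**Remark.** (1) When $k$ and $m$ are polynomial in $n$, of any degree, the rate is parametric up to a power of $\log n$.

(2) The true mixture may be infinite. Suppose that its weights decay geometrically and that the pieces of its $a$th hybrid have length at least $\gamma a^{-C}$. Then (A4) holds with $T$ a power of $\log n$, for all $k\ge T$. The rate is again $n^{-1/2}$ times a power of $\Lambda$.

(3) The loss does not weaken as the grid is refined. Two normal densities whose means differ by a fixed amount at a single site remain a fixed $L_1$ distance apart.

**General domains.** Now let $d$ be arbitrary, and let $G_0$ be any law, Gaussian or not.

**Proposition 6.** *Let $f_0=\sum_{a=1}^sp_a\psi_{\tau_0}(\cdot-v_a)$.*

(a) *Fix $f_0$ and the sites. Suppose that $\tau_0$ lies in the support of $\pi$, and that each $v_a(t)$ lies in the support of the law of $\theta^*_1(x_t)$. Then the posterior is strongly consistent in $L_1$ along every sequence $k=k_n\to\infty$.*

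(b) *Assume (A2). Suppose that, for a constant $b_1>0$ and all $a,t$, the law of $\theta_1^*(x_t)$ has density at least $b_1$ on $[v_a(t)-b_1,v_a(t)+b_1]$. Then, for every $k\ge C(sm)^4/\Delta$,*
$$\mathbb E_0\Pi\big(\|f-f_0\|_1>Cm\sqrt{s/n}\,\log(nm)\mid\mathbf Y\big)\le Cn^{-2}.$$

Part (a) is Proposition 8 of NG with its conditions (i)–(iii) deleted. The condition on $\tau_0$ is used tacitly in their Lemma 6.

## 5. Limits of Consistency

Neither $m$ nor $k$ can be left unrestricted in Theorem 5.

**Proposition 7.** *Let $x_t=t/m$, let $G_0$ be as in Lemma 3, and assume (A2). Let $G^*$ be a fixed distribution on finitely many bounded curves. Suppose that either*

(i) *$\log m\ge n\log^3n$, with $k$ arbitrary; or*

(ii) *$m\ge n\log^2n$ and $\log k\ge m\log^2m$.*

*Then $\mathbb E_0\int\|f-f_0\|_1\,d\Pi(f\mid\mathbf Y)\to2$ as $n\to\infty$.*

For this prior and a fixed finite truth covered by Theorem 5, the condition $\log(km)\le n^\beta$ therefore guarantees consistency when $\beta<1/30$, and does not when $\beta>1$.

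## 6. Conclusions

On an interval, the labeling process prior recovers the joint law of densely observed hybrid curves at a nearly parametric rate, although it has $k^m$ mixture components. We have not determined the critical exponent, which lies in $[1/30,1]$, and we do not claim that the logarithmic powers are sharp. Theorem 5 relies on the Markov property of $\eta$. For surfaces we have only Proposition 6, which covers $m\log n=o(\sqrt n)$ with $s$ fixed and $k$ large.

## Appendix

**Preliminaries.** Let $X$ be a centered Gaussian element of a separable Banach space. Let $\mathbb H$ be its reproducing kernel Hilbert space, with unit ball $\mathbb H_1$, and let $K$ be closed, convex and symmetric. Then
$$P(X\in g+K)\ge e^{-\|g\|_{\mathbb H}^2/2}P(X\in K)\qquad(g\in\mathbb H),\tag{A.1}$$
$$P(X\in K+t\mathbb H_1)\ge\Phi\big(\Phi^{-1}(P(X\in K))+t\big)\qquad(t\ge0).\tag{A.2}$$
The first follows from the Cameron–Martin formula, and the second is due to Borell (1975). Also $P(X\in g+K)\le P(X\in K)$ for every $g$ (Anderson (1955)). An empirical distribution function satisfies $P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart (1990)).

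Put $W_H=\sum_{h>H}w_h=\prod_{h\le H}(1-V_h)$. By Markov's inequality,
$$\Pi(W_H>1/n)\le n^a\{\alpha/(\alpha+a)\}^H\qquad(a>0).\tag{A.3}$$
We use the elementary bound $\|\psi_\tau(\cdot-u)-\psi_\tau(\cdot-u')\|_1\le\|u-u'\|/\tau$. If $1\le\tau/\bar\tau\le1+1/(nm)$, then $\psi_\tau\ge(1-1/n)\psi_{\bar\tau}$. Hence there is a grid $\mathcal T$ of at most $Cnm\log n$ points such that every $\tau\in[n^{-3},M]$ has $\|\psi_\tau-\psi_{\bar\tau}\|_1\le2/n$ for some $\bar\tau\in\mathcal T$.

On the line, $\eta$ is a stationary Ornstein–Uhlenbeck process. For a finite stopping time $S$, the rescaled process $X(y)=\{\eta(S+ay)-c\}/\sqrt a$ solves
$$dX=-\phi(aX+b)\,dy+\sqrt{2\phi}\,dB,\qquad b=c\sqrt a,$$
with $B$ a Brownian motion. The law of the solution on $C[0,1]$ is weakly continuous in $(a,b,X(0))$, and has full support among paths with the given starting point. Lower semicontinuity and compactness give the following fact.

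(S) *If an open set of paths contains a path from each point of a compact set $K_0$, its probability is bounded away from zero over $a\in[0,2]$, $|b|\le1$ and $X(0)\in K_0$.*

For $1\le j<k$, put $\omega_j=1/\{k\Phi'(c_j)\}$. We have $1/k\le\Phi(-|c_j|)\le j/k$ and $|c_j|\le\sqrt{2\log k}$. The Mills ratio bounds $(1+x)^{-1}\le\Phi(-x)/\Phi'(x)\le\min(1/x,\sqrt2)$, for $x\ge0$, give
$$\omega_j|c_j|\le1,\qquad\omega_j^2\le2,\qquad\omega_j\ge\{j(1+\sqrt{2\log k})\}^{-1}.\tag{A.4}$$
Within distance $\omega_j/2$ of $c_j$ we have $\Phi'\le e^{1/2}\Phi'(c_j)$. Each of the two intervals of length $\omega_j/2$ adjoining $c_j$ therefore has normal probability less than $1/k$. So cells $j$ and $j+1$ both have length greater than $\omega_j/2$.

**Lemma A.1.** *Under (4.1), every test $\Psi$ and every event $B$ for the parameters satisfy*
$$\mathbb E_0\Pi(B\mid\mathbf Y)\le e^{-R}+\mathbb E_0\Psi+e^{3R}\int_B\mathbb E_f(1-\Psi)\,d\Pi.$$
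*The bound $e^{-R}+e^{3R}\Pi(B)$ also holds for events involving $L_1,\dots,L_n$.*

*Proof.* Let $\mathcal D=\int\prod_i(f/f_0)(Y_i)\,d\Pi$, and let $U$ be the event in (4.1). By Jensen's inequality,
$$\mathbb E_0\mathcal D^{-1}\le\Pi(U)^{-2}\int_U\Big(\int f_0^2/f\Big)^nd\Pi\le e^{2R}.$$
Thus $\mathcal D\ge e^{-3R}$ except with probability $e^{-R}$. Both claims follow by applying Fubini's theorem to the numerator in Bayes' formula. ∎

**Lemma A.2.**

(a) *Let the first marginal density of $f_0$ be bounded by $b_0$. For large $n$ and $H\le n/8$, there is a test of $f_0$ against $\{W_H\le1/n,\ \tau<n^{-3}\}$ with both errors at most $e^{-n/2}$.*

(b) *Let $P_0(\Omega^c)\le\epsilon/8$, and let $\mathcal G$ be a finite set of integrable functions. There is a test of $f_0$, with both errors at most $|\mathcal G|e^{-n\epsilon^2/32}$, against all densities $f$ with $\|f-f_0\|_1>\epsilon$ and $\min_{g\in\mathcal G}\int_\Omega|f-g|\le\epsilon/8$.*

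*Proof.* (a) Reject if at least $n/8$ of the values $Y_i(1)$ lie within $n^{-2}$ of an earlier one. Under $f_0$ this has probability at most $2^n(2b_0/n)^{n/8}$. Under an alternative, each $Y_i(1)$ lies within $n^{-2}/2$ of one of $u_1(1),\dots,u_H(1)$ with probability at least $3/4$. By Hoeffding's inequality, at least $n/4$ of them do so, except with probability $e^{-n/2}$. Then at least $n/4-H\ge n/8$ lie within $n^{-2}$ of an earlier one.

(b) Put $A_g=\Omega\cap\{g<f_0\}$. If $g$ approximates $f$ as stated, then
$$P_0(A_g)-P_f(A_g)\ge\int_\Omega(f_0-f)_+-\int_\Omega|f-g|\ge\epsilon/4.$$
Reject if the empirical frequency of some $A_g$ is below $P_0(A_g)-\epsilon/8$, and apply Hoeffding's inequality. ∎

**Lemma A.3.** *Let $f_0=\sum_{a\le s}p_a\psi_{\tau_0}(\cdot-v_a)$ and $n\ge\max(s,2)$. On an event that depends only on the weights and has prior probability at least $e^{-Cs\log n}$,*
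$$\int f_0^2/f\le e^{2/n}\max_{a\le s}Q_a,\qquad Q_a=\int\frac{\psi_{\tau_0}(y-v_a)^2}{\psi_\tau(y-u_a)}\,dy.$$
*Moreover, $Q_a\le e^{2/n}$ if*
$$\max_t|u_a(t)-v_a(t)|\le\tau_0(nm)^{-1/2},\qquad1\le\tau/\tau_0\le1+1/(nm).\tag{A.5}$$

*Proof.* Take the event $0\le w_a-(1-1/n)p_a\le1/(2ns)$ for all $a\le s$. The density of $(w_1,\dots,w_s)$ is $\alpha^sW_s^{\alpha-1}/\prod_{a<s}W_a$, which is at least $\alpha^s(2n)^{-\alpha}$ there. On this event $f\ge e^{-2/n}\sum_ap_a\psi_\tau(\cdot-u_a)$, and joint convexity of $(x,y)\mapsto x^2/y$ gives the first claim. For $\tau\ge\tau_0$ we have $\psi_\tau\ge(\tau_0/\tau)^m\psi_{\tau_0}$, so $Q_a\le(\tau/\tau_0)^m\exp(\|u_a-v_a\|^2/\tau_0^2)$. ∎

**Proof of Proposition 1.** (a) Given $\eta(x_t)$, the variable $\eta(x_{t'})$ is normal with variance at least $\gamma\Delta$. Each cell contains $\eta(x_t)$ with probability $1/k$, and the bounded cells have total length at most $2\sqrt{2\log k}$. The probability is therefore at most $k^{-1}\{2+C(\log k/\Delta)^{1/2}\}\le C(k\Delta)^{-1/2}$.

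(b) We construct a path with the required labels and keep $\eta$ in a tube around it.

Put $\Delta'=\Delta/(4T)$. Move each jump of $\ell$ by at most $\Delta'$, without changing any $\ell(x_t)$, so that all jumps are at distance at least $\Delta'$ from the sites. Extend the first and last pieces to $-1$ and $2$. There are at most $T$ pieces, with half-lengths in $[1/(4T),3/2]$. Let $r(x)$ be the distance from $x$ to the nearest endpoint of a piece. Shorten the two unbounded cells to length one. By (A.4), every cell used by $\ell$ has length at least
$$\omega_*=\{2T(1+\sqrt{2\log k})\}^{-1}.$$

Consider one half of a piece, with length $a$ and label $j$. Let $\mu$ be the midpoint of cell $j$. Let $c$ be the threshold between cell $j$ and the cell of the adjoining piece; at $-1$ and $2$, take either endpoint of cell $j$. On this half, set
$$g(x)=c+(\mu-c)a^{-1/2}\min\{r(x)^{1/2},\ r(x)/\sqrt{\Delta'}\}.$$
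This defines an absolutely continuous function on $[-1,2]$. At each site, $g(x_t)$ lies in cell $\ell(x_t)$, at distance more than $\omega_*\sqrt{r(x_t)}/3$ from its boundary. Also $|g|\le C\sqrt{\log k}$, and each half-piece contributes at most $CT\log k\log(1/\Delta')$ to $\int g'^2$. Hence
$$\|g\|_{\mathbb H}^2=g(-1)^2+\frac1{2\phi}\int_{-1}^2(g'+\phi g)^2\le CT^2\log k\log(1/\Delta').$$

Let $\rho=\omega_*^2\max(r,\Delta')/9$, and let $K$ be the set of paths bounded in absolute value by $\sqrt\rho$ on $[0,1]$. Every path in $g+K$ has the required labels. By (A.1), it remains to bound $P(\eta\in K)$ from below.

Put $y_0=0$ and $y_{i+1}=y_i+\rho(y_i)$. The function $\rho$ is at most one and is $1/2$-Lipschitz, so $\rho/\rho(y_i)\in[1/2,3/2]$ on $[y_i,y_{i+1}]$. The number of steps needed to pass $1$ is thus at most
$$\frac32\int_0^2\frac{dx}{\rho(x)}\le CT\omega_*^{-2}\log(1/\Delta')\le CT^3\log k\log(1/\Delta').$$
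Suppose that $|\eta(y_i)|\le\sqrt{\rho(y_i)}/2$. By (S), with conditional probability at least $\gamma$, we have $|\eta|<0.7\sqrt{\rho(y_i)}$ on $[y_i,y_{i+1}]$ and $|\eta(y_{i+1})|<0.35\sqrt{\rho(y_i)}$. Then $|\eta|\le\sqrt\rho$ on this interval, and the starting condition holds again at $y_{i+1}$. At $y_0$ it holds with probability at least $\gamma\omega_*\sqrt{\Delta'}$. Multiplying these bounds proves (b). ∎

**Proof of Proposition 2.** Write $c=c_j$ and $\omega=\omega_j$. Let $\mathcal J$ be the set of labels used by $\mathcal A$, and put $B=\lceil100J^2/(1-e^{-2\phi})\rceil$. We first record two bounds, conditional on the past at a stopping time $S\ge0$ with $\eta(S)=c$.

(I) *For $0<a\le\omega^2$ and each $j'\in\{j,j+1\}$, the path stays in cell $j'$ throughout $[S+a/2,S+a]$ with probability at least $\gamma$.*

This follows from (S) and (A.4), applied to the events that $0<X<1/2$, or $-1/2<X<0$, on $[1/2,1]$.

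(II) *A site $x\ge S+B\omega^2$, chosen as a function of $S$, receives a label outside $\mathcal J$ with probability at least $0.24$.*

By symmetry take $c\ge0$. The conditional law of $\eta(x)$ is $N(\mu,v^2)$, where $0\le\mu\le c$ and
$$1\ge v^2=1-e^{-2\phi(x-S)}\ge(1-e^{-2\phi})(x-S)\ge(10J\omega)^2.$$
The interval $[\mu-v,\mu]$ has conditional probability above $0.34$. It lies in $[-1,c]$, where $\Phi'\ge\Phi'(c)/2$. Each cell therefore meets it in length at most $2\omega$, and so in conditional probability at most $\omega/v\le1/(10J)$. This proves (II).

*The partition.* We explore the path from left to right. Almost surely $\eta\ne c$ at every site. Start with $y_0=x_1$, which forms a block by itself. Given the site $y_{i-1}$, let $S_i$ be the first later time at which $\eta=c$. The sites in $(y_{i-1},S_i)$ form a flat block. Stop if $S_i\ge x_m$.

Otherwise step $i$ begins at $S_i$. Consider the windows
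$$(S_i+2^{-l-1}\omega^2,\ S_i+2^{-l}\omega^2],\qquad l\ge0.$$
Those with $2^{-l}\omega^2<\Delta$ together contain at most one site, so at most $C\log(1/\Delta)$ windows contain sites. There are two types of step.

*Type I.* The sites of some window form a nonempty block that is not ambiguous. Take the leftmost such window. Let $I_i$ be the shortest nonempty initial segment of its sites that is not ambiguous, and let $y_i$ be the last site of $I_i$.

*Type II.* There is no such window. Let $y_i$ be the first site beyond $S_i+\omega^2$, and stop if there is none.

In either case, the sites passed during the step split into at most $C\log(1/\Delta)$ ambiguous blocks and at most one singleton, which is flat. It remains to count the steps. The type of step $i$, the block $I_i$ and the site $y_i$ are all functions of $S_i$.

*Counting.* At a step of type I, there is $j'\in\{j,j+1\}$ such that no member of $\mathcal A$ equals $j'$ throughout $I_i$. By (I), $Z$ equals $j'$ throughout $I_i$ with conditional probability at least $\gamma$. This event excludes $Z\in\mathcal A$, and it is decided by time $y_i$. By the strong Markov property,
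$$P(Z\in\mathcal A,\text{ at least $r$ steps of type I})\le(1-\gamma)^r.$$

Next let $S'_l$ be the starting time of the $\{(l-1)B+1\}$th step of type II. Each completed step of this type advances by more than $\omega^2$ and ends at a site. So if $S'_{l+1}$ exists, the first site beyond $S'_l+B\omega^2$ exists and is no later than $S'_{l+1}$. On $\{Z\in\mathcal A\}$ its label lies in $\mathcal J$. By (II),
$$P(Z\in\mathcal A,\text{ more than $rB$ steps of type II})\le0.76^r.$$
Outside these two events, $Z\in\mathcal A$ implies that there are at most $r(B+1)\le CJ^2r$ steps. ∎

**Proof of Lemma 3.** Expanding $e^{2\phi_\theta xx'}$ shows that $G_0$ is the law of $\sum_{r\ge0}\xi_re_r$, where the $\xi_r$ are i.i.d. standard normal and
$$e_r(x)=\sigma e^{-\phi_\theta x^2}(2\phi_\theta)^{r/2}x^r/\sqrt{r!},\qquad\sup_{[0,1]}|e_r|\le Ce^{-2r}.$$
Both kinds of curve in the statement have the form $\vartheta=\sum a_re_r$ with $|a_r|\le C\sqrt{r+1}$. For sample paths this follows from the Borel–Cantelli lemma.

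Let $N=\lceil\log(1/\epsilon)\rceil$. Require $|\xi_r-a_r|\le\epsilon$ for $r\le N$, and $|\xi_r|\le e^r$ for $r>N$. This event implies $\sup|\theta-\vartheta|\le C\epsilon$. Its probability is at least $\gamma\prod_{r\le N}\epsilon e^{-C(r+1)}\ge e^{-CN^2}$. Rescaling $\epsilon$ finishes the proof. ∎

**Proof of Proposition 4.** Note that $\log n$, $\log k$, $\log m$ and $\log(1/\Delta)$ are all at most $R$. Put
$$H=\lceil5R/\log(1+1/\alpha)\rceil,\qquad J=\min(k,\lceil12HR\rceil),\qquad\delta=n^{-4}.$$
We may assume that $n$ is large and $\max(H,R)\le n/8$, since otherwise $\epsilon_n\ge2$ for a suitable $C$. By (A.3) with $a=1$, we have $\Pi(W_H>1/n)\le e^{-4R}$.

*Step 1: a net for the canonical curves.* Apply (A.2) in $\mathbb R^m$, with $K$ the ball of radius $\delta$ and $t=\sqrt{2R}+\sqrt{10R}$. By (4.2), $\theta-\mathbb E\theta\in K+t\mathbb H_1$ except with probability $e^{-5R}$.

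Take a maximal subset of $t\mathbb H_1$ with mutual distances above $2\delta$. The balls of radius $\delta$ about its points are disjoint, and each has mass at least $e^{-t^2/2-R}$ by (A.1). Translating this subset by $\mathbb E\theta$ gives a deterministic set $\mathcal C$ with $\log|\mathcal C|\le CR$. Except with prior probability $ke^{-5R}\le e^{-4R}$,
$$\text{each }\theta_j^*\text{ is within }3\delta\text{ of some }\bar\theta_j\in\mathcal C.\tag{A.6}$$

*Step 2: tests on projections.* Let $\mathcal E$ consist of the coordinate vectors and the normalizations of all nonzero vectors $(y-y')1_I$, where $y,y'\in\mathcal C$ and $I$ is a block. Then $\log|\mathcal E|\le CR$. Let $F_e$ be the distribution function of $\langle e,Y\rangle$ under $f_0$.

Choose $\lambda=(C_1R/n)^{1/2}$, with $C_1\ge1$ so large that $2|\mathcal E|e^{-n\lambda^2/2}\le e^{-4R}$. Let $\mathcal K$ be the prior event
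$$\sup_z\Big|\sum_{h\le H}w_h\Phi\Big(\frac{z-\langle e,u_h\rangle}\tau\Big)-F_e(z)\Big|\le2\lambda\quad\text{for all }e\in\mathcal E.\tag{A.7}$$
If $W_H\le1/n$ and $\mathcal K$ fails, some projection has a distribution function under $f$ at uniform distance more than $\lambda$ from $F_e$. Reject when the empirical distribution function of some projection is farther than $\lambda/2$ from $F_e$. By Massart's inequality, this tests $f_0$ against $\{W_H\le1/n\}\setminus\mathcal K$ with both errors at most $e^{-4R}$.

We use (A.7) through the following observation. Suppose that $w>12\lambda$, and that $w\Phi((\cdot-a)/\tau)$ and $w\Phi((\cdot-a')/\tau)$ are both uniformly within $2\lambda$ of the same function. Then
$$w|a-a'|\le12\tau\lambda.\tag{A.8}$$
Indeed, with $y=|a-a'|/\tau$, evaluation at $(a+a')/2$ gives $\min(y,1)/3\le2\Phi(y/2)-1\le4\lambda/w<1/3$.

Call $h\le H$ *heavy* if $w_h\ge w_*=13\lambda\max(1,M/\sigma)$.

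*Step 3: heavy components use few labels.* We claim that
$$\Pi(\mathcal K,\text{ and some heavy $Z_h$ takes more than $J$ values})\le e^{-4R}.\tag{A.9}$$
The event is empty if $J=k$, so let $J\ge12HR$. Condition on $\tau$, the weights and $Z_1,\dots,Z_H$, and suppose that such an $h$ exists. Choose $J$ distinct labels $j$ and sites $t_j$ with $Z_h(t_j)=j$.

Join two distinct chosen labels $j,j'$ if $j'$ occurs among $Z_1(t_j),\dots,Z_H(t_j)$, or conversely. This graph has at most $J(H-1)$ edges. By Turán's theorem it has an independent set $\mathcal I$ of size at least $J/(2H)\ge6R$.

Condition further on all canonical curves with labels outside $\mathcal I$. For $j\in\mathcal I$, the constraint (A.7) for coordinate $t_j$ now involves only one random variable, $\theta_j^*(x_{t_j})$, which enters with total weight at least $w_*$. By (A.8), the constraint confines this variable to a fixed interval of length at most $\sigma$. These variables are independent normals with variance at least $\sigma^2$. So all the constraints hold with probability at most $2^{-6R}\le e^{-4R}$, proving (A.9).

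*Step 4: heavy components are close to curves with few switches.* Fix $h\le H$ and a set $\mathcal J$ of $J$ labels. Condition on all parameters in (2.1) except $Z_h$. Let $\mathcal A$ be the set of $z\in\mathcal J^m$ for which $\mathcal K$ holds when $Z_h=z$. The conditional law of $Z_h$ is still $\mathbf q$, so Proposition 2 applies for each $j\in\mathcal J\setminus\{k\}$.

Take $r=\lceil C_2JR\rceil$, with $C_2$ so large that $2HJk^Je^{-\gamma r}\le e^{-4R}$. Except with prior probability $e^{-4R}$, the conclusion of Proposition 2 then holds for all $h,\mathcal J,j$ simultaneously, with at most
$$N=\lceil CJ^3R^2\rceil$$
blocks in each partition.

We have now excluded four events, each of prior probability at most $e^{-4R}$: the event $W_H>1/n$, the failure of (A.6), the event in (A.9), and the exception just described. Fix parameters outside them for which $\mathcal K$ holds and $\tau\ge n^{-3}$. Let $h$ be heavy, and choose $\mathcal J$ containing the values of $Z_h$. Then $Z_h\in\mathcal A$, so the partitions exist.

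Put $d_j=\theta_{j+1}^*-\theta_j^*$. Every $j$-ambiguous block $I$ satisfies
$$w_h\|d_j1_I\|\le24\tau\lambda.\tag{A.10}$$
To see this, let $\bar d=(\bar\theta_{j+1}-\bar\theta_j)1_I$, which is within $6\delta$ of $d_j1_I$. Note that $\delta\le\tau\lambda$, so (A.10) holds if $\bar d=0$. Otherwise $e=\bar d/\|\bar d\|$ belongs to $\mathcal E$ and is supported on $I$. The two members of $\mathcal A$ that make $I$ ambiguous give $\langle e,u_h\rangle$ the values $\langle e,\theta_j^*\rangle$ and $\langle e,\theta_{j+1}^*\rangle$. Both satisfy (A.7) with the other terms unchanged. Thus $w_h|\langle e,d_j\rangle|\le12\tau\lambda$ by (A.8). Since $\|d_j1_I\|\le|\langle e,d_j\rangle|+12\delta$, (A.10) follows.

Take the common refinement of the partitions for $j\in\mathcal J\setminus\{k\}$. It has at most $JN$ blocks. On each of them, replace $Z_h$ by its value at the first site. Call the resulting hybrid vector $\tilde u_h$. Let $U_j$ be the union of the $j$-ambiguous blocks of the $j$th partition.

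Suppose that $Z_h$ takes values $j<j'$ on a refined block. Then $j\in\mathcal J$, and the block of the $j$th partition containing it is not flat. That block is therefore ambiguous, which also forces $j+1\in\mathcal J$. Repeating the argument shows that the refined block lies in each of $U_j,\dots,U_{j'-1}$. Consequently, coordinate by coordinate,
$$|u_h-\tilde u_h|\le\sum_{j\in\mathcal J\setminus\{k\}}|d_j|1_{U_j}.$$
Each $U_j$ is a union of at most $N$ disjoint blocks satisfying (A.10). Hence
$$w_h\|u_h-\tilde u_h\|/\tau\le24J\sqrt N\lambda.\tag{A.11}$$

*Step 5: conclusion.* Let $\mathcal G$ be the set of functions $\sum_{h\le H}\bar w_h\psi_{\bar\tau}(\cdot-\bar u_h)$ of the following form. The weights lie in $\{0,1/n,\dots,1\}$, and $\bar\tau\in\mathcal T$. Each $\bar u_h$ agrees with some element of $\mathcal C$ on every block of a partition into at most $JN$ blocks. Then
$$\log|\mathcal G|\le CHJNR\le CJ^4R^4.$$

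Consider the parameters fixed in Step 4. Discard all components that are not heavy. Replace each remaining $u_h$ by $\tilde u_h$, and then replace each $\theta_j^*$ by $\bar\theta_j$, which moves $\tilde u_h$ by at most $3\delta\sqrt J$. Finally round the weights and $\tau$. By (A.11), this produces $g\in\mathcal G$ with
$$\|f-g\|_1\le\frac1n+Hw_*+24HJ\sqrt N\lambda+\frac{3\sqrt J+H+2}n\le C(JR)^{5/2}n^{-1/2}.$$
Since $J\le C\min(k,R^2)$, a large constant in (4.3) makes this at most $\epsilon_n/8$, and also gives $|\mathcal G|e^{-n\epsilon_n^2/32}\le e^{-4R}$.

Let $\Psi$ be the maximum of the tests of Step 2, Lemma A.2(a), and Lemma A.2(b) with $\Omega=\mathbb R^m$. Then $\mathbb E_0\Psi\le3e^{-4R}$. Outside the four excluded events, $\mathbb E_f(1-\Psi)\le e^{-4R}$ whenever $\|f-f_0\|_1>\epsilon_n$. Lemma A.1 gives the bound $e^{-R}+3e^{-4R}+5e^{-R}\le9e^{-R}$. ∎

**Proof of Theorem 5.** We may assume that $n$ is large and $T\le n$. Conditioning $G^*$ on the curves in (A4) changes $f_0$ by at most $2n^{-3}$ in $L_1$. It changes the law of the sample by at most $n^{-2}$ in total variation. So we may also assume that $f_0$ is a mixture of $s\le T$ such curves, with label functions $\ell_1,\dots,\ell_s$. Its first marginal density is bounded by $1/\tau_0$.

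Consider the following independent prior events:

- the event for the weights in Lemma A.3;
- $Z_a(t)=\ell_a(x_t)$ for all $t$ and all $a\le s$;
- $\sup|\theta_j^*-\vartheta_{(j)}|\le\tau_0(nm)^{-1/2}$ for all $j\le k_0$;
- $1\le\tau/\tau_0\le1+1/(nm)$.

Together they imply (A.5), and hence $\int f_0^2/f\le e^{4/n}$. By Lemma A.3, Proposition 1(b), (A3) and (A2), their probabilities are at least $e^{-CT\Lambda}$, $e^{-CT^4\Lambda^2}$, $e^{-CT\Lambda^2}$ and $e^{-C\Lambda}$. By Anderson's inequality and (A3),
$$G_0\{\|\theta-\mathbb E\theta\|\le n^{-4}\}\ge G_0\{\sup|\theta-\vartheta_1|\le n^{-4}m^{-1/2}\}\ge e^{-C\Lambda^2}.$$
So Proposition 4 applies with $R$ a large constant multiple of $T^4\Lambda^2$. The almost sure statements follow because $\sum n^{-2}<\infty$. ∎

**Proof of Proposition 6.** We may assume that $n$ is large and $s\le n$.

*Prior mass.* Two independent draws from $\mathbf q$ have equal labels at any two given sites with probability $1/k$. By this and Proposition 1(a), the $sm$ labels in $Z_1,\dots,Z_s$ are all distinct with probability at least $1/2$ when $k\ge C(sm)^4/\Delta$. Given such labels, the $u_a(t)$ are independent, with the one-site marginals of $G_0$. Under the hypotheses of (b), Lemma A.3 therefore gives
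$$\text{(4.1) holds with }R=Csm\log(nm).\tag{A.12}$$
Under those of (a), note that $Q_a\to1$ as $(u_a,\tau)\to(v_a,\tau_0)$. For fixed $\kappa>0$, the event $\max_aQ_a\le e^{\kappa/2}$ thus has probability bounded away from zero for large $k$. So (4.1) holds with $R=\kappa n$ for large $n$.

*Tests.* Let $H\le n/8$, and let $\Omega$ be the union of the balls of radius $M\sqrt{mn}$ about the $v_a$. Then $P_0(\Omega^c)\le1/n$. A component whose mean is farther than $2M\sqrt{mn}$ from every $v_a$ gives $\Omega$ mass at most $1/n$.

Suppose that $W_H\le1/n$ and $\tau\ge n^{-3}$. Discard these distant components and those with $h>H$. Round the remaining means to an $n^{-4}$-net of the $s$ balls of radius $2M\sqrt{mn}$, the weights to multiples of $n^{-2}$, and $\tau$ to $\mathcal T$. This changes $f$ by at most $6/n$ in $L_1(\Omega)$. The resulting family has $\log|\mathcal G|\le CHm\log(nm)$. For $\epsilon\ge48/n$, Lemma A.2 therefore gives a test against $\{W_H\le1/n,\ \|f-f_0\|_1>\epsilon\}$ with both errors at most
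$$e^{-n/2}+\exp\{CHm\log(nm)-n\epsilon^2/32\}.\tag{A.13}$$

For (b), take $R$ from (A.12), $H=\lceil5R/\log(1+1/\alpha)\rceil$, and $\epsilon$ equal to the stated radius with a large constant. We may assume $\epsilon\le2$, so that $\max(H,R)\le n/8$. Both (A.13) and $\Pi(W_H>1/n)$ are then at most $2e^{-4R}$, and Lemma A.1 applies.

For (a), fix $\epsilon>0$ and take $H=\lceil10\kappa n/\log n\rceil$. By (A.3) with $a=\sqrt n$, we have $\Pi(W_H>1/n)\le e^{-4\kappa n}$ for large $n$. If $\kappa$ is small enough, (A.13) is also eventually at most $e^{-4\kappa n}$. Lemma A.1 gives $\mathbb E_0\Pi(\|f-f_0\|_1>\epsilon\mid\mathbf Y)\le Ce^{-\kappa n}$, which is summable. ∎

**Proof of Proposition 7.** Let $v_1,\dots,v_s$ be the true curves. Put $O(f)=\int\min(f,f_0)$, so that $\|f-f_0\|_1=2-2O(f)$. We show that the expected posterior mean of $O(f)$ tends to zero.

Given the data, $\tau$, $\theta^*$ and $L=(L_1,\dots,L_n)$, the law of $\mathbf p$ is $Dir(\alpha\mathbf q+\sum_i\delta_{L_i})$. Concavity of $O$, subadditivity of the minimum, and $\min(x,y)\le\sqrt{xy}$ give
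$$\mathbb E\{O(f)\mid\mathbf Y,L,\theta^*,\tau\}\le\frac\alpha n+\sum_{i,a}\Big(\frac{2\tau\tau_0}{\tau^2+\tau_0^2}\Big)^{m/2}\exp\Big\{-\frac{\|\theta_i-v_a\|^2}{8M^2}\Big\}.\tag{A.14}$$
For $\tau<\tau_0/2$ the sum is at most $ns(4/5)^{m/2}$, which tends to zero. Let $\tau\ge\tau_0/2$ from now on.

Given $(\mathbf Y,L,\tau)$, the canonical curves are independent and Gaussian, so $\theta_i$ is Gaussian. Suppose that its covariance dominates a matrix $\Sigma_i$ with $0\preceq\Sigma_i\preceq M^2I$. The conditional mean of the exponential in (A.14) is then at most
$$\det\{I+\Sigma_i/(4M^2)\}^{-1/2}\le\exp\{-\operatorname{tr}\Sigma_i/(16M^2)\}.$$
It suffices to find such matrices with $\operatorname{tr}\Sigma_i\ge\gamma\log^{3/2}n$, outside an event whose expected posterior probability tends to zero.

*Case (i).* Let $\Gamma$ be the prior covariance matrix at the sites, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Each canonical curve has conditional covariance at least $\Sigma=(\Gamma^{-1}+4n\tau_0^{-2}I)^{-1}$. Obtain $\Sigma_i$ from $\Sigma$ by setting to zero the entries $(t,t')$ with $L_i(t)\ne L_i(t')$. This matrix has the required ordering properties. For any $\nu\le m$,
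$$\operatorname{tr}\Sigma_i=\operatorname{tr}\Sigma\ge\frac\gamma n\sum_r\min(\mu_r,1)\ge\frac\gamma n\min\Big(\nu,\sum_{r\ge\nu}\mu_r\Big).\tag{A.15}$$

Take $\nu=\lceil n\log^{3/2}n\rceil$ and $b=\lfloor m/(2\nu)\rfloor$. The grid contains $b$ disjoint progressions of $2\nu$ sites with spacing $b/m\ge1/(4\nu)$. Each has covariance matrix $\Gamma_0=\sigma^2(\varrho^{(l-l')^2})_{l,l'}$, where $\varrho=\exp\{-\phi_\theta(b/m)^2\}$. The Vandermonde formula gives
$$\det\Gamma_0=\sigma^{4\nu}\prod_{l<l'}(1-\varrho^{2(l'-l)})\ge e^{-C\nu^2\log\nu}.$$
All eigenvalues of $\Gamma_0$ are at most $2\nu\sigma^2$. Its $\nu$th largest is therefore at least $e^{-C\nu\log\nu}$.

Remove from $\Gamma$ its leading $\nu-1$ spectral terms. The remainder is positive semidefinite. By Weyl's inequality, its restriction to each progression has trace at least $e^{-C\nu\log\nu}$. Since $\nu\log\nu=o(\log m)$, for large $n$ we get
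$$\sum_{r\ge\nu}\mu_r\ge be^{-C\nu\log\nu}\ge\nu.$$
Now (A.15) gives the required bound.

*Case (ii).* Let $B$ be the event that $L_i(t)=L_{i'}(t')$ for some $i,i'$ and some $t\ne t'$. Under the prior, the law of $(L_i,L_{i'})$ is a mixture of identical and independent draws from $\mathbf q$. So Proposition 1(a) gives $\Pi(B)\le C(nm)^2(m/k)^{1/2}$. By (A.12), condition (4.1) holds with $R=Cm\log m=o(\log k)$. Lemma A.1 then gives $\mathbb E_0\Pi(B\mid\mathbf Y)\to0$.

Outside $B$, each canonical curve is observed at no more than one site. The coordinates of $\theta_i$ are then conditionally independent, with variance at least $v=(\sigma^{-2}+4n\tau_0^{-2})^{-1}$. Take $\Sigma_i=vI$, whose trace is at least $\gamma m/n\ge\gamma\log^2n$. ∎
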